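# A Short Proof of Constant Oversampling for Verification-Based Compressed Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Verification decoding reconstructs a strictly sparse signal in linear time from noiseless measurements taken with a low-density parity-check matrix. Zhang and Pfister stated that, for the random $(4,l)$-regular ensemble and every $l\ge2$, the LM2 decoder succeeds with high probability on a given signal of sparsity $\delta<1/(l-1)$. The required oversampling ratio is therefore below 4. In this paper, we give a short, self-contained proof in the usual model where the non-zero matrix entries are independent and continuously distributed. It needs no scaling limit, numerical threshold, decoder concentration theorem, or expansion estimate. The same framework and one use of the Cauchy–Schwarz inequality also prove their companion theorem for the LM1 decoder.**

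## I. Introduction

Compressed sensing (CS) asks how few linear measurements suffice to recover a sparse vector [2], [3]. One answer from coding theory is to measure with a low-density parity-check (LDPC) matrix and reconstruct with the verification decoders LM1 and LM2 of Luby and Mitzenmacher [7]. Related CS algorithms, also based on agreement between measurements, appear in [10], [11]. The main theorem of Zhang and Pfister [12, Theorem 2] says that LM2 needs only four measurements per non-zero entry, however small the fraction of such entries is.

The proof in [12] is a one-sentence sketch, and the method is developed in [13]. It rescales the density evolution (DE) recursions of [7] and lets the check degree $l$ tend to infinity, with Vitali's theorem as the tool for uniform convergence. The concentration theorem of [9] connects the recursions to the decoder. This gives sharp asymptotic constants for the message-based decoders, but the theorems are stated only for sufficiently large $l$. Eftekhari et al. [4] analyze the node-based decoders by tracking a number of states quadratic in $l$. They also need a concentration theorem, and they refer to separate combinatorial arguments for the last unverified entries.

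In this paper, we prove both theorems of [12] for their full range of parameters, without relying on any of these results. There are three simplifications.

The first is that, for $l\ge3$, the main theorem needs only one of the three LM2 rules. It then no longer matters which zero entries are verified, and the analysis reduces to a scalar recursion built from the cubic $3y^2-2y^3$.

The second is that no limit in $l$ is needed. Bernoulli's inequality reduces every $l\ge3$ to $l=3$, and the sign of one discriminant gives $y_{t+1}\le y_t-y_t^3/8$. For LM1, the Cauchy–Schwarz inequality handles all degrees at once.

The third is that a union bound replaces both the concentration theorem and the separate treatment of the last entries. This device is borrowed. Lentmaier et al. [6] used doubly exponential decay to bound block error probabilities (see [8] for a recent use). Jiang, Mitzenmacher, and Thaler [5] combined such decay with the fact that small neighborhoods contain at most one cycle, in order to analyze hypergraph peeling. Our Lemma 2 adapts their argument, and the one-cycle property for biregular graphs also appears in [1].

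## II. Background

### A. Problem Statement

Fix integers $j\ge3$ and $l\ge2$ and a sparsity $\delta\in(0,1)$, and write $r=l-1$. Let $n\to\infty$ through values for which $m=jn/l$ is an integer. The signal $x\in\mathbb R^n$ is any vector with at most $\delta n$ non-zero entries, chosen independently of the random matrix $\Phi\in\mathbb R^{m\times n}$. The decoder is given $\Phi$ and $s=\Phi x$.

*Non-uniform reconstruction succeeds* if the decoder recovers every entry of $x$ with high probability (w.h.p.), that is, with probability tending to 1. When this holds for all $\delta<\delta^*$, the required oversampling ratio is at most $m/(\delta^*n)=j/(l\delta^*)$.

### B. The Regular LDPC Ensemble

Give each of $n$ variable nodes $j$ sockets and each of $m$ check nodes $l$ sockets, and join the two sets of sockets by a uniformly random matching. Parallel edges are allowed. The entries $\Phi_{cv}$ for adjacent pairs $(c,v)$ are i.i.d. from a continuous distribution, as in [13], and all other entries are zero.

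### C. Verification Decoding

The decoder keeps a set $U$ of unverified variables, initially all of them, and a value $\hat x_u$ for each $u\notin U$. For an unverified neighbor $v$, a check $c$ *predicts* the value
$$\frac{1}{\Phi_{cv}}\Big(s_c-\sum_{u\notin U}\Phi_{cu}\hat x_u\Big).$$
The variable $v$ may be verified with this value under any of the following rules:

- **(Z)** the prediction is zero;
- **(D)** $v$ is the only unverified neighbor of $c$;
- **(E)** a second check makes the same prediction for $v$.

LM1 uses (Z) and (D), while LM2 uses all three. The rules are applied in any order until none applies. Each verification affects the rules at no more than $jl$ variables, so decoding takes $O(n)$ arithmetic operations. The next fact is standard [4], [13].

*Lemma 1:* Almost surely, every verified value is correct.

*Proof:* Fix the graph and $x$. As long as all verified values are correct, the prediction of $c$ for $v$ is
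$$x_v+\frac1{\Phi_{cv}}\sum_{u\in U\setminus\{v\}}\Phi_{cu}x_u. \tag{1}$$
So (D) makes no error. For fixed $U$, expression (1) is either identically $x_v$ or continuously distributed, and different checks give independent predictions. There are finitely many choices of $U$, $v$, and checks. Hence, almost surely, no wrong prediction equals zero or the prediction of another check. ∎

From now on, "verified" refers to the time when the decoder halts. To show that $v$ is verified, it suffices to show that some rule would otherwise apply to it. By (1), *a check whose other neighbors are all zero or verified predicts $x_v$.*

## III. Main Results

### A. Reduction to Trees

Given $\epsilon\in(\delta,1)$, *mark* each variable with probability $\epsilon$, independently of the other variables and of $\Phi$. W.h.p. at least $\delta n$ variables are marked. In that case, permute the entries of $x$, without looking at $\Phi$, so that every non-zero entry is marked. This leaves the success probability unchanged, because the ensemble is invariant under column permutations. We may therefore assume that *unmarked variables are zero*.

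A *0-branch* at a variable $v$ is a check adjacent to $v$. A *$(t+1)$-branch* at $v$ consists of a check adjacent to $v$ (the *root*), its $r$ other neighbors (the *children*), and $j-1$ $t$-branches at each child (that child's *subbranches*). All these nodes must be distinct from each other and from $v$. Put $T=\lceil\sqrt{\ln n}\,\rceil$.

*Lemma 2:* W.h.p., every variable has $j-2$ disjoint $T$-branches.

*Proof:* Reveal the edges at all nodes within distance $2T$ of $v$, one at a time in breadth-first order. There are at most $B=(j+l)^{2T+1}=n^{o(1)}$ of them. Given the past, each lands on a previously discovered node with probability at most $(j+l)B/(jn-B)=n^{-1+o(1)}$. The probability of two such collisions is thus at most $n^{-2+o(1)}$, and w.h.p. no $v$ has two.

The revealed graph is then a tree with at most one extra edge. Each end of that edge lies at or below a single socket of $v$. This leaves at least $j-2$ sockets of $v$, and they lead to disjoint $T$-branches. ∎

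Select these branches using the graph alone, so that the marks on each are i.i.d. Suppose that some property of the marks fails on a $t$-branch with probability $a_t$, where
$$a_t\to0\qquad\text{and}\qquad a_{t+1}\le Ca_t^2 \tag{2}$$
for a constant $C>0$. Choosing $t_0$ with $Ca_{t_0}\le1/2$ gives $Ca_T\le2^{-2^{T-t_0}}=o(1/n)$. By the union bound, *condition (2) implies that w.h.p. all selected branches have the property.*

### B. Reconstruction Thresholds

The theorems are numbered as in [12]. Theorem 2 is the main one, and its proof uses Theorem 1 only for $l=2$.

*Theorem 1:* For the $(j,l)$-regular ensemble with $j\ge3$ and $l\ge2$, non-uniform reconstruction by LM1 (or LM2) succeeds whenever $\delta<\delta^*=(l-1)^{-j/(j-1)}$. The required oversampling ratio is less than $j(\delta^*)^{-1/j}$, which is less than $jl^{1/(j-1)}$.

*Proof:* Take $\epsilon\in(\delta,\delta^*)$. We define *clean* and *solved* branches recursively, with a 0-branch being neither. Call a child *safe* if it has a solved subbranch, or if it is unmarked and has a clean subbranch. A $(t+1)$-branch is clean if all its marked children are safe, and solved if all its children are safe. By induction on $t$, rules (D) and (Z) show that safe children are verified. By (D), so is any variable with a solved branch.

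Let $p_t$ and $q_t$ be the probabilities that a $t$-branch is not clean and not solved, respectively. It suffices to prove (2) for $q_t$. Solved branches are clean, so $p_t\le q_t$, and a child is unsafe with probability $w_t=\epsilon q_t^{j-1}+(1-\epsilon)p_t^{j-1}$. Hence
$$p_{t+1}=1-(1-\epsilon q_t^{j-1})^r,\qquad q_{t+1}=1-(1-w_t)^r, \tag{3}$$
which is the LM1 recursion of [7] in two variables. In particular, $q_{t+1}\le rw_t\le rq_t^2$.

The recursion is monotone and starts at $(1,1)$, so $(p_t,q_t,w_t)$ decreases to a fixed point $(p,q,w)$. Suppose that $q>0$. Since $p\le r\epsilon q$ and $(r\epsilon)^{j-1}<1/r$, we have $p^{j-1}<q^2/r$. Together with $\epsilon<1/r$, this gives
$$w<\Big(\epsilon+\frac{1-\epsilon}{r}\Big)q^2\le\frac{2r-1}{r^2}\,q^2 .$$
The Cauchy–Schwarz inequality now yields the contradiction
$$q^2=\Big(\int_0^w r(1-z)^{r-1}dz\Big)^2\le w\int_0^1r^2(1-z)^{2r-2}dz=\frac{r^2w}{2r-1}<q^2 .$$
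So $q=0$ and (2) holds. Finally, $j/(l\delta^*)<jr^{1/(j-1)}=j(\delta^*)^{-1/j}$. ∎

*Theorem 2:* For the $(4,l)$-regular ensemble with $l\ge2$, non-uniform reconstruction by LM2 succeeds whenever $\delta<\delta^*=1/(l-1)$. The required oversampling ratio is at most $4(l-1)/l<4$.

*Proof:* The case $l=2$ is contained in Theorem 1, so let $r\ge2$ and take $\epsilon=1/r$. A 0-branch is *bad*. A $(t+1)$-branch is *good* if each marked child has at least two good subbranches, and bad otherwise.

Any variable with two disjoint good $t$-branches is verified. Indeed, by induction on $t$, the marked children of both branches are verified. The unmarked children are zero, so both roots predict the true value and (E) applies. Lemma 2 supplies two branches at every variable. It therefore suffices to prove (2) for the probability $y_t$ that a $t$-branch is bad.

At least two of a child's three subbranches are bad with probability $g_t=3y_t^2-2y_t^3$, so
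$$y_{t+1}=1-(1-\epsilon g_t)^r. \tag{4}$$
Bernoulli's inequality gives $(1-g_t/r)^{r/2}\ge1-g_t/2$, and therefore
$$y_{t+1}\le g_t-g_t^2/4\le3y_t^2 .$$
Also, $g_t\le y_t+y_t^2/4$, because the difference is $y_t(8y_t^2-11y_t+4)/4$ and $11^2<4\cdot8\cdot4$. Since $z-z^2/4$ increases on $[0,2]$,
$$y_{t+1}\le\Big(y_t+\frac{y_t^2}4\Big)-\frac14\Big(y_t+\frac{y_t^2}4\Big)^2\le y_t-\frac{y_t^3}{8}.$$
Thus $y_t\to0$ and (2) holds. ∎

*Corollary 1:* For every fixed $\delta\in(0,1)$, LM2 achieves non-uniform reconstruction in linear time from at most $4\delta n$ measurements.

*Proof:* Take $l=\lceil1/\delta\rceil$. Then $(l-1)\delta<1$ and $m=4n/l\le4\delta n$. ∎

Recursion (4) is the DE recursion for LM2 [7], [13] with the contribution of rule (D) discarded. It still yields the oversampling ratio 3 that [13] obtains for large $l$, and it does so for every $l$. This extension is not needed for the results above.

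*Corollary 2:* For the $(4,l)$-regular ensemble with $l\ge2$, non-uniform reconstruction by LM2 also succeeds whenever $\delta\le4/(3l)$.

*Proof:* The derivation of (4) is valid for all $r\ge1$ and $\epsilon\in(\delta,1)$. Since $(1-1/l)^2<1-4/(3l)$, we can choose $\epsilon$ slightly above $4/(3l)$ with $r\epsilon/\sqrt{1-\epsilon}\le4/3$. Then $y_{t+1}\le r\epsilon g_t\le4y_t^2$, and $y_t$ decreases to a fixed point $y<1$ of (4). The inequality $-\ln(1-z)\le z/\sqrt{1-z}$, applied with $z=\epsilon(3y^2-2y^3)\le\epsilon$, gives
$$y+\tfrac12y^2+\tfrac13y^3+\tfrac14y^4\le-\ln(1-y)=-r\ln(1-z)\le\tfrac43(3y^2-2y^3).$$
If $y>0$, then dividing by $y$ and using $y^3\ge y^2-y/4$ gives
$$0\ge1-\tfrac72y+3y^2+\tfrac14y^3\ge1-\tfrac{57}{16}y+\tfrac{13}4y^2 .$$
This is impossible because $(57/16)^2<13$. So $y=0$ and (2) holds. ∎

### C. Caveats

Conventions for LM2 vary. In [13], rule (E) is restricted to two checks that overlap in a single variable. Our proofs apply (E) only to the roots of disjoint good branches, which have this property, so they cover that version too.

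With the restricted rule, the results also hold when all non-zero entries of $\Phi$ equal 1 and the non-zero entries of $x$ are i.i.d. from a continuous distribution. In that model, the two error terms in (1) involve disjoint sets of signal entries, and neither involves $x_v$. Each is identically zero or continuously distributed, so Lemma 1 follows as before.

As in [12], the signal is strictly sparse in the standard basis, the arithmetic is exact, and the degrees are fixed as $n\to\infty$. The thresholds are sufficient conditions. We do not reprove the sharp asymptotic constants or the converses in [13], and we do not address the conjecture on uniform reconstruction in [12].

## IV. Conclusion

In this paper, we gave elementary proofs of the two non-uniform reconstruction theorems of [12], for every admissible degree and with exact recovery of all entries. The constant oversampling ratio of LM2 has a brief explanation when $l\ge3$. W.h.p. each variable has two disjoint tree branches, each branch is bad with probability $o(1/n)$, and two good branches verify the variable.
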